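# Censored linear model in high dimensions without a censoring condition

Claude

*Autonomous unpublished manuscript*

*Polynomial-time rates for Gaussian designs, with statistical query and low-degree lower bounds*

**Abstract.** Oracle inequalities for the $s$-sparse censored linear model usually assume that censoring does not damage the design. We drop this assumption. The $n\le p$ covariate vectors are Gaussian with a well-conditioned covariance matrix, and the censoring level may depend on them arbitrarily.

We show that every set of $m\gtrsim s^2\log p$ uncensored rows becomes well conditioned on sparse vectors once $O(s\log(en/m))$ columns are projected out. These columns can be found in polynomial time.

For Gaussian errors of known variance and a signal of bounded norm, we obtain a polynomial-time estimator whose truncated prediction error is at most $\min\{(s/n)^{3/5},s^{3/2}/n\}$ under every censoring mechanism. The error is at most $s/n$ once about $s^2$ responses are uncensored, however small their percentage. Logarithmic factors are omitted in these rates.

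For $p\ge\max\{s^3,20n\}$ and $\log^2p\lesssim s\le n/4$, we prove that statistical query algorithms with polynomially many queries cannot improve the first rate, and that the $l_1$-penalised Powell estimator cannot improve on $(s/n)^{3/5}$. Exhaustive search always attains $s/n$.

## 1 Introduction

In the censored linear model, a response that is linear in the covariates is recorded only when it exceeds an observed censoring level. Powell (1984) estimated the coefficients by least absolute deviations. Müller and van de Geer (2016) added an $l_1$-penalty and obtained an excess risk of order $s\log p/n$ for $s$-sparse coefficients.

Their proof uses a *censoring condition*: the censored prediction error must be at least a constant $C_2$ times the uncensored one. The bound is proportional to $1/C_2$. They suggest that what matters in the end is the percentage of censored data, and not the distribution of the censoring level.

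The censoring condition is restrictive even for an ideal design. Let $x$ be standard normal, and let the response be recorded only when $|xv|$ is small, where $v$ is an unknown sparse unit vector. If this has probability $\pi$, the uncensored covariates have variance of order $\pi^2$ along $v$, and $C_2$ is of order $\pi^3$. Censoring has created a sparse near-dependency between independent covariates.

We ask what can be achieved in polynomial time with no assumption on the censoring. We take Gaussian covariates and errors, as in the simulations of Müller and van de Geer. For $\|\beta^0\|_2\le1$, the worst-case prediction error over all censoring mechanisms is as follows, up to logarithms.

| Procedure | Prediction error |
|---|---|
| Exhaustive search | at most $s/n$ |
| The polynomial-time estimator of this paper | at most $\min\{(s/n)^{3/5},s^{3/2}/n\}$ |
| Polynomially many statistical queries | at least $\min\{(s/n)^{3/5},s^{3/2}/n\}$ |
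| $l_1$-penalised Powell estimator, any tuning | at least $(s/n)^{3/5}$ |

The last two lines hold for $p\ge\max\{s^3,20n\}$ and $\log^2p\lesssim s\le n/4$.

These rates come from a transition at about $s^2$ uncensored responses. Below it, the fast and slow rates familiar from the Lasso cannot be improved by statistical queries. Above it, the damage to the design can be located and removed, and the censoring constant disappears from the bound. This repair holds for all subsets of rows simultaneously. It therefore also gives stable recovery when the errors are arbitrary and an adversary chooses what to censor.

Convex methods for sparse censored or truncated regression were studied by Daskalakis et al. (2020), Pan and Xie (2023) and Jacobson and Zou (2024). They assume restricted curvature after censoring, or a survival probability bounded from below. Gaussian matrices are known to stay well conditioned on sparse vectors when a fixed fraction of the rows is deleted (Davenport et al., 2009; Voroninski and Xu, 2016). Here the remaining fraction may be polynomially small. Zhang et al. (2014, 2017) proved lower bounds for polynomial-time and for penalised estimators on specially constructed designs.

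The closest work is that of Kelner et al. (2023, 2024) on uncensored Gaussian designs with a few outlying eigenvalues. From the first paper we take the idea of leaving a small set of coordinates unpenalised. It assumes a known covariance matrix, and its bounds are exponential in $s$. The second paper rescales the Lasso and has error bounds quadratic in $s$. It also links hardness to a nearly critical negative spike in the covariance, and our hard example builds on that idea (see also Buhai et al., 2024).

Our repair differs in two ways. It applies to arbitrarily selected rows, which need be neither Gaussian nor independent. Moreover, $s^2$ appears only as a threshold on the number of rows, beyond which the error is linear in $s$.

Section 2 describes the model, the assumptions and the estimator. The results are stated in Section 3 and proved in Section 4. Section 5 concludes.

## 2 Model description and notation

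We observe $(x_i,c_i,y_i)$, where $x_i\in\mathbb R^p$ is a row vector and
$$y_i=\max\{c_i,\;x_i\beta^0+\varepsilon_i\},\qquad i=1,\dots,n. \tag{1}$$
We allow $c_i=-\infty$ (never censored) and $c_i=+\infty$ (always censored), with the convention $\infty-\infty=0$. The estimator of Müller and van de Geer is
$$\hat\beta^{CL}\in\arg\min_{\beta\in\mathcal B}\Big\{\frac1n\sum_{i=1}^n|y_i-\max\{c_i,x_i\beta\}|+\lambda\|\beta\|_1\Big\}. \tag{2}$$

### Notation

Let $U=\{i:y_i>c_i\}$ be the uncensored set and $m=|U|$. The design matrix is $X$, and $X_U$ consists of its rows in $U$. For $v\in\mathbb R^p$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. We write $\|v\|_0$ for the number of non-zero entries and $\|v\|_{(k)}=\max_{|S|\le k}\|v_S\|_2$. The standard normal distribution function is $\Phi$, and $L=\log p$.

With $f_\beta(x,c)=\max\{c,x\beta\}$, the prediction error is
$$\mathcal R(\beta)=\mathbb E\min\big\{1,\,(f_\beta(x,c)-f_{\beta^0}(x,c))^2\big\}.$$
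The truncation takes the place of the assumption of Müller and van de Geer that $f_\beta-f_{\beta^0}$ is bounded.

The letter $C$ denotes sufficiently large constants that depend only on $\kappa$ below. Its value may change from line to line.

### Model assumptions

**Condition 2.1 (Design).** We have $2\le n\le p$. The $x_i$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The bound $\kappa$ is known and $\Sigma$ is not.

**Condition 2.2 (Signal).** We have $\|\beta^0\|_0\le s$ and $\|\beta^0\|_2\le R$, with $1\le s\le n$ and $1\le R\le p$.

**Condition 2.3 (Errors).** The triples $(x_i,c_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is $N(0,1)$ and independent of $(x_i,c_i)$.

The law of $c_i$ given $x_i$ is unknown and unrestricted.

### The estimator

For a set $J$ of at most $m/2$ columns, let $\Pi_{U,J}$ be the projection on the span of these columns of $X_U$. Define the residual Gram matrix
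$$\Gamma_U^J=\frac{X_U^T(I-\Pi_{U,J})X_U}{m-|J|}.$$
Let $\Gamma^J$ be the same matrix computed from all $n$ rows.

**Repair at level $k$.** Start with $J=\emptyset$. While $|J|+1\le m/2$ and some index $j$ satisfies
$$\big\|(\Gamma_U^J-\Gamma^J)e_j\big\|_{(k)}>\frac1{4\kappa\sqrt k}, \tag{3}$$
add one such $j$ to $J$. Call the final set $J(k)$.

Thus a column is projected out when its partial covariances on the uncensored rows differ from those on the whole sample.

**Forward selection.** Let
$$\psi_i(t)=-\log\Phi'(y_i-t)\quad(i\in U),\qquad \psi_i(t)=-\log\Phi(c_i-t)\quad(i\notin U).$$
These functions are convex and non-negative, and $N(\beta)=\sum_i\psi_i(x_i\beta)$ is the negative log-likelihood. Put
$$F_U(\beta)=\tfrac12\|y_U-X_U\beta\|_2^2+p^{-2}\|\beta\|_2^2,\qquad F(\beta)=1+N(\beta)+p^{-2}\|\beta\|_2^2 .$$
For $G\in\{F_U,F\}$, let $\beta^G(A)$ minimise $G$ over the vectors supported in $A$. A *$G$-step* adds to $A$ an index $j\notin A$ that maximises $|\partial_jG(\beta^G(A))|$. It does nothing if no index is left.

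Start from $A=\emptyset$ or from $A=J(k)$ with $1\le k\le n$. Make $k_1$ $F_U$-steps and then $k_2$ $F$-steps, with $0\le k_1,k_2\le p$. Each choice gives a candidate $\beta^F(A)$. The estimator $\hat\beta$ is the candidate with the smallest value of
$$F(\beta)+30L\|\beta\|_0. \tag{4}$$

It uses neither $s$ nor $R$. It requires polynomially many matrix operations and smooth, strongly convex minimisations. We work in real arithmetic and, as usual, treat the solutions of convex programs as exact.

## 3 Results

**Theorem 3.1 (Repair of the design).** *Assume Condition 2.1. With probability at least $1-C/p$, the following holds for all $k\ge1$ and all sets $U\subset\{1,\dots,n\}$ of size $m\ge Ck^2L$. The set $J=J(k)$ satisfies $|J|\le Ck\log(en/m)$, and*
$$\frac1{4\kappa}\|v\|_2^2\le v^T\Gamma_U^Jv\le5\kappa\|v\|_2^2\qquad\text{whenever }v_J=0,\ \|v\|_0\le k. \tag{5}$$

**Corollary 3.2 (Arbitrary errors and censoring).** *Assume Condition 2.1. With probability at least $1-C/p$ over $X$, the following holds for all $s$-sparse $\beta^0$, all errors and all censoring levels for which $m\ge Cs(s+L)L$. Given $s$ and a bound $\eta\ge\|\varepsilon_U\|_2$, one can compute in polynomial time a vector $\tilde\beta$ with*
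$$\|X_U(\tilde\beta-\beta^0)\|_2\le C\eta,\qquad\|\tilde\beta-\beta^0\|_2\le C\,\frac nm\,\frac\eta{\sqrt m}.$$
*In particular, recovery is exact in the absence of noise.*

For Gaussian errors we obtain oracle inequalities.

**Theorem 3.3.** *Assume Conditions 2.1–2.3. With probability at least $1-C/p$, the following three statements hold.*

*(a) $\mathcal R(\hat\beta)\le CL^4\,(sR^2+R\sqrt{sm})/n$.*

*(b) If $m^3\ge Cn^2sL^5$, then $\mathcal R(\hat\beta)\le CL^5\,sn/m^2$.*

*(c) If $m\ge Cs^2L^9$, then $\mathcal R(\hat\beta)\le CL^6\,s/n$.*

*On the same event, a minimiser of (4) over all of $\mathbb R^p$ has prediction error at most $CLs/n$.*

**Corollary 3.4.** *Assume Conditions 2.1–2.3 with $R=1$. For every censoring mechanism, with probability at least $1-C/p$,*
$$\mathcal R(\hat\beta)\le CL^9\min\Big\{\Big(\frac sn\Big)^{3/5},\ \frac{s^{3/2}}n\Big\}.$$

**Remark 1.** Some distributional assumption on the design is natural here. Under a compatibility condition alone, half of the rows could be well conditioned and censored, and the other half arbitrary and uncensored. The problem would then contain sparse regression with an arbitrary design.

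The lower bounds all use one family of models. Let $\mathcal V$ be the set of vectors with $s$ entries equal to $s^{-1/2}$ and all other entries zero. Fix
$$0<\pi\le w\le\tfrac12,\qquad 0<r\le1/w.$$
For $v\in\mathcal V$, let $P_v$ be the law of $(x,c,y)$ under Condition 2.3 when $x\sim N(0,I)$, $\beta^0=rv$, $c\in\{-\infty,+\infty\}$ and
$$\mathbb P(c=-\infty\mid x)=\frac\pi w\exp\Big(-\frac{(xv)^2}2\big(w^{-2}-1\big)\Big). \tag{6}$$
An observation is uncensored with probability $\pi$, and given this, $x\sim N(0,I-(1-w^2)vv^T)$. The law of $(c,y)$ does not depend on $v$. Let $P_0$ be the product of this law with the $N(0,I)$ law for $x$.

A *statistical query algorithm of precision $n$* (Feldman et al., 2017) adaptively submits functions $g(x,c,y)$ with values in $[0,1]$. If $\mu=\mathbb Eg$, any answer within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$ is admissible. This models an average over $n$ observations.

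**Theorem 3.5.** *Let $D\ge1$ be an integer, $\pi\le1/2$, $R\ge1$, $s^2\le p$ and*
$$s\le n\pi\le\frac{s^2}{128D^2}.$$
*There are $w$ and $r\le R$ such that the following holds when $v$ is uniform on $\mathcal V$.*

*(i) For every statistical query algorithm of precision $n$ with $Q\ge1$ queries, there are admissible answers for which its output $\check\beta$ satisfies*
$$\mathcal R(\check\beta)\ge\frac1{CD}\min\Big\{\pi,\ \frac s{n\pi^2},\ R\sqrt{\frac{s\pi}n}\Big\} \tag{7}$$
*with probability at least $1-25nQ(s^2/p)^D$.*

*(ii) Let $T$ be a polynomial of degree at most $D$ in $X$, whose coefficients are square-integrable functions of $(c_i,y_i)_{i\le n}$. Then*
$$\big|\mathbb E_v\mathbb E_{P_v^n}T-\mathbb E_{P_0^n}T\big|^2\le\frac{8s^2}p\operatorname{Var}_{P_0^n}(T).$$

**Remark 2 (The bounds match).** Take $p\ge\max\{s^3,n\}$ and $D=\lceil L\rceil$. For polynomially many queries, the probability in (i) then tends to one.

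The first term in (7) is the trivial level, since the predictor $f=c$ has error at most $2\pi$. With $m\approx n\pi$, the other two terms are the bounds (b) and (a) of Theorem 3.3. So whenever the minimum in (7) is below $\pi$ by a sufficient power of $L$, the estimator $\hat\beta$ attains it up to logarithms.

For $R=1$ and $128D^2\le s\le n/4$, choose
$$\pi=\min\Big\{\frac12\Big(\frac sn\Big)^{1/5},\ \frac{s^2}{128D^2n}\Big\}.$$
Then $s/n\le\pi$ and $\pi^5\le s/n$, so the third term in (7) is the smallest. The bound becomes $(CL^2)^{-1}\min\{(s/n)^{3/5},s^{3/2}/n\}$, which matches Corollary 3.4.

**Remark 3 (Scope).** The proof shows that an estimator violating (7) is within $r/2$ of $rv$. On fresh uncensored observations, $x\check\beta/\|\check\beta\|_2$ then has variance at most $7/16$, whereas under $P_0$ it has variance $1$. Such an estimator therefore solves the testing problem on which, by (ii), low-degree polynomials fail when $p\gg s^2$.

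Theorem 3.5 is unconditional for the two classes of procedures that it names. For general polynomial-time algorithms it is evidence and not a proof.

The last result concerns the exact minimiser in (2). It does not require $n\pi$ to be smaller than $s^2$.

**Theorem 3.6.** *Consider $P_v$ with $w=\pi\le1/2$ and $1\le r\le1/\pi$. Assume*
$$p\ge20n,\qquad CL\le s\le n\pi,\qquad n\pi^5r^2\le s/128,$$
*and let $\mathcal B\supset\{\|\beta\|_2\le2r\}$. With probability at least $1-C/p$, for all $\lambda>0$, every solution of (2) satisfies*
$$\|\hat\beta^{CL}-\beta^0\|_2>r/4,\qquad\mathcal R(\hat\beta^{CL})\ge\pi^3r^2/C .$$

**Remark 4.** For $s\le n/4$, the choice $r=1$ and $\pi=(s/(128n))^{1/5}$ gives the rate $(s/n)^{3/5}$. The choice $r=1/\pi$ shows that (2) can remain at the trivial level until $n$ is of order $s/\pi^3$. By Theorem 3.3, $\hat\beta$ leaves this level at $n\approx\min\{s/\pi^3,s^2/\pi\}$, up to logarithms.

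## 4 Proofs

### Preliminary remarks and lemmas

In statements with failure probability $C/p$ we may assume that $p$ is large. Under Condition 2.1, Gaussian tail bounds and the usual bounds for singular values (Vershynin, 2018) give, with probability at least $1-C/p$,
$$\max_{i,j}x_{ij}^2\le CL,\qquad \frac n{2\kappa}\|v\|_2^2\le\|Xv\|_2^2\le2\kappa n\|v\|_2^2\quad\text{for }\|v\|_0\le\frac n{CL}. \tag{8}$$
In particular $\|x_i\|_2\le C\sqrt{pL}\le p$.

Let $\Sigma^J$ be the conditional covariance of $x$ given $x_J$. We say that $W$ is Wishart$(d,\Omega)$ if it has the law of $Z^TZ$, where $Z$ has $d$ independent $N(0,\Omega)$ rows. The first lemma is a form of Bartlett's decomposition.

**Lemma 4.1.** *Fix $U$ and distinct indices $j_1,\dots,j_h$ with $h\le m/2$. Put $J_l=\{j_1,\dots,j_l\}$ and $W_l=(m-l)\Gamma_U^{J_l}$. Then $W_l$ is Wishart$(m-l,\Sigma^{J_l})$, and the vectors $W_{l-1}e_{j_l}$, $l=1,\dots,h$, are independent.*

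*Proof.* Let $W=Z^TZ$ be Wishart$(d,\Omega)$ with $\Omega_{jj}>0$. Write $z=Ze_j$ and $Z=zb^T+Z'$, where $b=\Omega e_j/\Omega_{jj}$. Then $Z'$ is independent of $z$, and its rows are independent $N(0,\Omega^{\{j\}})$ vectors. With $\Pi$ the projection on $z$,
$$We_j=\|z\|_2^2\,b+Z'^Tz,\qquad W':=W-\frac{We_je_j^TW}{W_{jj}}=Z'^T(I-\Pi)Z'.$$
Given $z$, the matrix $W'$ is independent of $Z'^Tz$ and is Wishart$(d-1,\Omega^{\{j\}})$. This law does not depend on $z$, so $W'$ is independent of $We_j$.

The matrix $W_l$ is obtained from $W_{l-1}$ by this operation, and all later matrices are functions of $W_l$. The claim follows by induction. ∎

**Lemma 4.2.** *Assume Condition 2.1. With probability at least $1-C/p$, for all $k\ge1$, all $U$ of size $m\ge10kL$ and all $k$-sparse $v$,*
$$\|X_Uv\|_2^2\ge\frac{m^3}{Cn^2}\|v\|_2^2 .$$

*Proof.* Fix $k$ and $m$, and let $t=m/(100n\sqrt\kappa)$. For a unit vector $v$ we have $\mathbb P(|x_iv|\le2t)\le m/(50n)$. The probability that at least $m/2$ of the $n$ rows satisfy $|x_iv|\le2t$ is therefore at most $(e/25)^{m/2}\le e^{-m}$.

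The $k$-sparse unit vectors have a $p^{-3}$-net of size at most $(3p^4)^k\le e^{m/2}$. A union bound over the net, $k$ and $m$ costs at most $p^2\cdot p^{-5}$. Since $\|x_i\|_2\,p^{-3}\le t$, every $k$-sparse unit vector has fewer than $m/2$ rows with $|x_iv|\le t$. Hence $\|X_Uv\|_2^2\ge mt^2/2$. ∎

**Lemma 4.3.** *Assume Conditions 2.1–2.3. With probability at least $1-C/p$,*
$$F(\beta^0)\le M:=C(m+1)L,\qquad F_U(0)\le F(0)\le p^6,$$
*and for all $j$ and $\beta$,*
$$\partial_j^2F_U(\beta)\le C(m+1)L,\qquad\partial_j^2F(\beta)\le CL^2F(\beta).$$
*Moreover, $N$ is $2p^7$-Lipschitz on $\{\|\beta\|_2\le p^4\}$.*

*Proof.* Assume (8) and $\max_i\varepsilon_i^2\le CL$. The uncensored terms of $N(\beta^0)$ then sum to at most $CmL$. With $q_i=\mathbb P(i\in U\mid x_i,c_i)$,
$$\mathbb E\Big[2^{-m}\exp\Big(\tfrac12\sum_{i\notin U}\psi_i(x_i\beta^0)\Big)\Big]=\mathbb E\prod_i\Big(\frac{q_i}2+\sqrt{1-q_i}\Big)\le1 .$$
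So with probability at least $1-1/p$, the censored terms sum to at most $2m+2L$. This bounds $F(\beta^0)$.

A censored term equals $\psi(t-c_i)$, where $\psi(u)=-\log\Phi(-u)$. The standard bounds on Mills' ratio give
$$0\le\psi''\le1,\qquad0\le\psi'(u)\le\max\{u,0\}+1,\qquad\psi(u)\le u^2+2.$$
The latent response $y_i^*=x_i\beta^0+\varepsilon_i$ satisfies $|y_i^*|\le p^2$, and $c_i\ge y_i^*$ for $i\notin U$. Hence $\psi_i(0)\le p^4+2$ and $|\psi_i'(t)|\le|t-y_i^*|+1$ for all $i$. This gives the bound on $F(0)$ and the Lipschitz constant.

For $u\ge-1$ we have $\psi''(u)\le1\le C\psi(u)$. For $u\le-1$ we have
$$\psi''(u)\le3|u|\Phi'(u),\qquad\psi(u)\ge\Phi(u)\ge\frac{\Phi'(u)}{2|u|}.$$
Treating $u^2\le4L$ and $u^2>4L$ separately gives $\psi''\le CL\psi+C/p$. The uncensored terms satisfy this too, because $\psi_i''=1\le2\psi_i$. Multiplying by $x_{ij}^2$ and summing gives the bound on $\partial_j^2F$. The bound on $\partial_j^2F_U$ follows directly from (8). ∎

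The next lemma uses the likelihood-ratio argument of Barron and Cover (1991).

**Lemma 4.4.** *Assume Conditions 2.1–2.3. With probability at least $1-C/p$, for all $\|\beta\|_2\le p^4$,*
$$n\mathcal R(\beta)/C\le F(\beta)-F(\beta^0)+30L\|\beta\|_0+CL .$$

*Proof.* Fix $(x,c)$, and let $t_1\le t_2$ be the two numbers $x\beta$ and $x\beta^0$. If $t_2\le c$, then $f_\beta=f_{\beta^0}$. Otherwise the event $\{y>t_2\}$ has probabilities $1/2$ and $\Phi(t_1-t_2)$ under the two parameters. In both cases the total variation distance between the two laws of $y$ is at least $\min\{1,|f_\beta-f_{\beta^0}|\}/C$.

The Hellinger affinity is at most one minus half the squared total variation distance. Hence
$$\mathbb E\exp\big(-\tfrac12[N(\beta)-N(\beta^0)]\big)\le\exp(-n\mathcal R(\beta)/C).$$

The ball contains at most $p^{14k}$ points of $p^{-8}\mathbb Z^p$ with $k$ non-zero entries. By Markov's inequality and a union bound, with probability at least $1-2/p$ all these points satisfy
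$$N(\beta)-N(\beta^0)\ge n\mathcal R(\beta)/C-2(15\|\beta\|_0+1)L .$$
Rounding towards zero to this grid does not enlarge the support. It changes $N$ and $n\mathcal R$ by at most $C$. Finally, $p^{-2}\|\beta^0\|_2^2\le1$. ∎

The analysis of a forward step follows Shalev-Shwartz et al. (2010).

**Lemma 4.5.** *Let $G\in\{F_U,F\}$ and $\beta=\beta^G(A)$. Put $\Delta=G(\beta)-G(\beta^0)$ and $a=\|\beta^0_{A^c}\|_2$. Suppose that $\Delta>0$, and that $\partial_j^2G\le H$ for all $j$ on the set $\{G\le G(\beta)\}$. Then a $G$-step lowers $\Delta$ by at least*
$$\max\Big\{\frac{\Delta^2}{2Hsa^2},\ \frac{\Delta\,\|X_U(\beta-\beta^0)\|_2^2}{Hsa^2}\Big\}. \tag{9}$$

*Proof.* Note that $\Delta>0$ implies $a>0$. The function $G-\frac12\|X_U\cdot\|_2^2$ is convex, and $\nabla G(\beta)$ vanishes on $A$. With $g=\|\nabla G(\beta)\|_\infty$, it follows that
$$\Delta+\tfrac12\|X_U(\beta-\beta^0)\|_2^2\le\nabla G(\beta)^T(\beta-\beta^0)\le g\sqrt s\,a .$$
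Move from $\beta$ along the selected coordinate to the minimum on that line. The second derivative is at most $H$ on the way, so $G$ decreases by at least $g^2/(2H)$. The second term of (9) comes from $(u+u')^2\ge4uu'$. ∎

For the lower bounds we use Hermite expansions along a hidden direction, as in Diakonikolas et al. (2017) and Damian et al. (2024).

**Lemma 4.6.** *Under $P_v$,*
$$\mathcal R(\beta)\ge\pi\min\{1,w^2\|\beta-rv\|_2^2\}/C. \tag{10}$$
*The likelihood ratios $\mathcal L_v=dP_v/dP_0$ satisfy $\mathbb E_{P_0}\mathcal L_v\mathcal L_{v'}=1+\chi(v^Tv')$. Here $\chi(t)=\sum_{k\ge1}\chi_kt^k$ has non-negative coefficients, $\chi(1)\le3$, and*
$$\chi(t)\le\pi r^2w^4t+8\pi t^2\qquad(0\le t\le\tfrac12). \tag{11}$$

*Proof.* Let $E=\{c=-\infty\}$. Given $E$, the variable $x(\beta-rv)$ is centred normal with variance at least $w^2\|\beta-rv\|_2^2$. This gives (10).

Put $z=xv$. Given $E$, we have $z\sim N(0,w^2)$, so $\mathbb E[e^{z^2/2}\mid E]=(1-w^2)^{-1/2}\le2/\sqrt3$. Given $E$ and $y$, the variable $z$ is normal with mean $rw^2y/(1+r^2w^2)$ and variance $w^2/(1+r^2w^2)\ge w^2/2$. Thus $\mathcal L_v\le\sqrt2\,w^{-1}e^{z^2/2}$ on $E$, while $\mathcal L_v\le2$ on $E^c$. Since $\pi\le w$,
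$$\mathbb E_{P_0}\mathcal L_v^2=\mathbb E_{P_v}\mathcal L_v\le4 .$$

Let $h_k$ be the orthonormal Hermite polynomials and $a_k=\mathbb E[h_k(z)\mid c,y]$. Then $\mathcal L_v=\sum_ka_kh_k(xv)$. The identity $\mathbb E\,h_k(xv)h_l(xv')=1\{k=l\}(v^Tv')^k$ gives the expansion, with $\chi_k=\mathbb Ea_k^2$.

By symmetry $a_1=0$ on $E^c$, so $\chi_1=\pi r^2w^4/(1+r^2w^2)$. For $k\ge2$, Cramér's inequality $|h_k(z)|\le1.09\,e^{z^2/4}$ gives $\mathbb E[h_k(z)^2\mid E]\le2$. On $E^c$ we have $a_k=-\frac\pi{1-\pi}\mathbb E[h_k(z)\mid E]$. Hence $\chi_k\le2\pi+2\pi^2/(1-\pi)\le4\pi$, and (11) follows. ∎

### Proof of Theorem 3.1

We show that each step of the repair requires an event of probability $e^{-m/(Ck)}$, and that these events are independent. There are at most $(en/m)^m$ choices of $U$, so no choice can force more than about $k\log(en/m)$ steps.

*Step 1.* Fix $k$. For $|J|\le m/2$ and $j\notin J$, call $(U,J,j)$ *exceptional* if
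$$\|(\Gamma_U^J-\Sigma^J)e_j\|_{(k)}>\frac1{8\kappa\sqrt k}.$$
Let $u$ be a fixed unit vector. By Lemma 4.1, $u^T(\Gamma_U^J-\Sigma^J)e_j$ is distributed as an average of at least $m/2$ independent centred variables with sub-exponential norm at most $C$. By Bernstein's inequality, it exceeds $1/(16\kappa\sqrt k)$ with probability at most $e^{-m/(Ck)}$.

The norm $\|\cdot\|_{(k)}$ is at most twice the maximum of $(5p)^k$ such linear forms. Since $m\ge Ck^2L$, there is a constant $C_1=C_1(\kappa)$ with
$$\mathbb P\big((U,J,j)\text{ is exceptional}\big)\le e^{-m/(C_1k)}.$$

*Step 2.* Let $h_m=\lceil8C_1k\log(en/m)\rceil$ and $h_m\le h\le m/2$. Consider the event that, for some $U$ of size $m$ and some distinct $j_1,\dots,j_h$, at least $h/2$ of the triples $(U,J_{l-1},j_l)$ are exceptional. By the independence in Lemma 4.1, its probability is at most
$$\Big(\frac{en}m\Big)^m(2p)^h\exp\Big(-\frac{hm}{2C_1k}\Big)\le\exp\Big(-\frac{hm}{4C_1k}\Big)\le e^{-2m}.$$
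Indeed, each of the first two factors is at most $\exp(hm/(8C_1k))$. Summing over $k$, $m$ and $h$, we find that with probability at least $1-1/p$ none of these events occurs. Assume this and (8) from now on.

*Step 3.* Since $n\le p$ and $m\ge Ck^2L$, we have $h_m+1\le m/2$. Suppose that the repair makes $h_m$ steps. By (3) and the triangle inequality, each step is exceptional for $U$ or for $\{1,\dots,n\}$. One of these two sets therefore has at least $h_m/2$ exceptional steps. As $h_n\le h_m\le m/2\le n/2$, this contradicts Step 2.

So the repair stops with $|J|<h_m$, and it stops because (3) fails for every $j$. Every principal submatrix of $\Gamma_U^J-\Gamma^J$ of size at most $k$ then has Frobenius norm at most $1/(4\kappa)$.

*Step 4.* We have $|J|+k\le(8C_1+1)kn/m$, so (8) applies to vectors of this sparsity. For $v$ as in (5),
$$v^T\Gamma^Jv=\frac1{n-|J|}\min_{u=u_J}\|X(v-u)\|_2^2$$
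lies between $\|v\|_2^2/(2\kappa)$ and $4\kappa\|v\|_2^2$. Together with Step 3 this gives (5). ∎

### Proof of Corollary 3.2

Let $K=\lceil80\kappa^2\rceil$ and $J=J((K+1)s)$. Let $\bar\beta$ minimise $\|\beta_{J^c}\|_1$ subject to $\|y_U-X_U\beta\|_2\le\eta$. Put $d=(\bar\beta-\beta^0)_{J^c}$, and let $S$ be the support of $\beta^0_{J^c}$. Since $\beta^0$ is feasible,
$$\|d_{S^c}\|_1\le\|d_S\|_1,\qquad d^T\Gamma_U^Jd\le8\eta^2/m .$$

We use the block argument of Candès et al. (2006). Split the indices outside $J\cup S$ into blocks $T_1,T_2,\dots$ of size $Ks$, in order of decreasing $|d_j|$. Then $\sum_{l\ge2}\|d_{T_l}\|_2\le\|d_S\|_2/\sqrt K$, and (5) gives
$$(d^T\Gamma_U^Jd)^{1/2}\ge\Big(\frac1{2\sqrt\kappa}-\sqrt{\frac{5\kappa}K}\Big)\|d_{S\cup T_1}\|_2\ge\frac{\|d\|_2}{8\sqrt\kappa}.$$
So $\|d\|_2\le C\eta/\sqrt m$.

Let $T$ index the $s$ entries of $\bar\beta_{J^c}$ that are largest in absolute value. Let $\tilde\beta$ be the least squares fit to $y_U$ on the columns $J\cup T$. We have $\|\bar\beta_T-\beta^0_{J^c}\|_2\le2\|d\|_2$. By the upper bound in (5), $X_U\beta^0$ is within $C\eta$ of the span of these columns. Hence $\|X_U(\tilde\beta-\beta^0)\|_2\le C\eta$.

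The vector $\tilde\beta-\beta^0$ is $CsL$-sparse, so Lemma 4.2 gives the second bound. ∎

### Proof of Theorem 3.3

We work on the events of Theorem 3.1 and Lemmas 4.2–4.4. Any $\beta$ with $F(\beta)\le F(0)$ has norm at most $p^4$. This includes all candidates and any global minimiser of (4). Comparing the latter with $\beta^0$ in Lemma 4.4 proves the last claim of the theorem.

For $\hat\beta$, Lemma 4.4 shows that every set $A$ reached by the algorithm satisfies
$$n\mathcal R(\hat\beta)\le C\big(\max\{\Delta,0\}+L|A|+L\big),\qquad\Delta=F(\beta^F(A))-F(\beta^0). \tag{12}$$
By Lemma 4.3, an $F$-step satisfies (9) with
$$H=CL^2\max\{\Delta,M\}. \tag{13}$$

*Part (a).* Start from $A=\emptyset$ and make only $F$-steps. We have $a\le R$ throughout, and we use the first term of (9).

While $\Delta>M$, each step lowers $\Delta$ by at least $\Delta/(CL^2sR^2)$. Initially $\Delta\le p^6$, so $\Delta\le M$ after at most $CL^3sR^2$ steps.

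From then on, while $\Delta>0$, each step lowers it by at least $\Delta^2/(CL^2MsR^2)$. After $k$ further steps, therefore, $\Delta\le CL^2MsR^2/k$. Taking $k=\lceil LR\sqrt{s(m+1)}\rceil$ in (12) proves (a).

*Parts (b) and (c).* Let $\phi\in(0,1]$ and $k=\lceil C_3sL^4/\phi\rceil$, where $C_3=C_3(\kappa)$ is large. Suppose that a starting set $J$ satisfies
$$\|X_Uv\|_2^2\ge\phi\,m\|v_{J^c}\|_2^2\qquad\text{whenever }\|v_{J^c}\|_0\le3k. \tag{14}$$
During the first $2k$ steps, $\|X_U(\beta^G(A)-\beta^0)\|_2^2\ge\phi ma^2$. The second term of (9) is then at least $\phi m\Delta/(Hs)$.

First make $k$ $F_U$-steps. Here $H=CmL$, so each step removes a fraction at least $\phi/(CsL)$ of a positive gap. At the end, $F_U(\beta^{F_U}(A))\le F_U(\beta^0)+1\le CmL$. By the triangle inequality, $\|X_U(\beta^{F_U}(A)-\beta^0)\|_2^2\le CmL$, and thus
$$a^2\le CL/\phi .$$
This bound persists as $A$ grows.

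Next make $k$ $F$-steps, with $H$ as in (13). If $\Delta>M$, the first term of (9) is at least $\Delta/(CL^2sa^2)$. If $0<\Delta\le M$, the second term is at least $\phi m\Delta/(CL^2Ms)$. In both cases the decrease is at least $\phi\Delta/(CsL^3)$. So $\Delta\le1$ at the end, and (12) gives
$$n\mathcal R(\hat\beta)\le CL(|J|+k). \tag{15}$$

For (b), take $J=\emptyset$ and $\phi=m^2/(Cn^2)$. The assumption gives $m\ge30kL$, so (14) follows from Lemma 4.2.

For (c), take $\phi=1/(8\kappa)$ and $J=J(3k)$. The assumption gives $m\ge C(3k)^2L$. Theorem 3.1 yields $|J|\le CkL$. It also yields (14), because $\|X_Uv\|_2^2\ge\frac m2\,v_{J^c}^T\Gamma_U^Jv_{J^c}$.

In both cases (15) is the stated bound. ∎

### Proof of Corollary 3.4

If $m\ge Cs^2L^9$, use (c), and otherwise use (a). This gives $CL^9s^{3/2}/n$.

If $m\le CL^2n(s/n)^{1/5}$, then (a) gives $CL^5(s/n)^{3/5}$. Otherwise the assumption of (b) holds, since $s\le n$, and (b) gives the same bound. ∎

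### Proof of Theorem 3.5

Put
$$\theta=\frac s{16Dn\pi},\qquad\tau=\min\Big\{1,\frac\theta{\pi^2},R\sqrt\theta\Big\},\qquad w=\sqrt{\frac\theta\tau},\qquad r=\frac\tau{\sqrt\theta}.$$
Since $\theta\le1/16$, we have $\tau\ge4\theta$. Therefore $\pi\le w\le1/2$, $r\le R$, $r^2w^2=\tau\le1$ and $r^2w^4=\theta$. By (10), any $\beta$ with $\|\beta-rv\|_2\ge r/2$ has $\mathcal R(\beta)\ge\pi\tau/C$, which implies (7).

The assumptions give $2D/s\le1/2$, so (11) yields
$$n\chi(D/s)\le\tfrac14,\qquad n\chi(2D/s)\le1. \tag{16}$$
For fixed $v$ and uniform $v'$, let $\rho=v^Tv'$. Then $s\rho$ is the size of the common support, and
$$\mathbb P(s\rho\ge j)\le\frac{(s^2/p)^j}{j!}. \tag{17}$$

*Part (i).* We follow the correlation method of Feldman et al. (2017). Put $\epsilon=(s^2/p)^D$. Fix a query $g$, with means $\mu_0$ under $P_0$ and $\mu_v$ under $P_v$. If $\operatorname{Var}_{P_0}g=0$, these means agree, so assume that the variance is positive.

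Suppose that $\mu_0$ is not an admissible answer under $P_v$. Then $d=|\mu_v-\mu_0|$ satisfies
$$\operatorname{Var}_{P_0}g\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+d\le2nd^2 .$$
Let $\mathcal V'$ be the set of such $v$ with a given sign of $\mu_v-\mu_0$, and let $\alpha$ be its probability. Integrate the identity $\mu_v-\mu_0=\mathbb E_{P_0}(g-\mu_0)(\mathcal L_v-1)$ over $\mathcal V'$. The Cauchy–Schwarz inequality, (16) and (17) give
$$\frac{\alpha^2}{2n}\le\mathbb E\big[\chi(\rho)1\{v,v'\in\mathcal V'\}\big]\le\frac{\alpha^2}{4n}+3\alpha\epsilon .$$
Hence $\alpha\le12n\epsilon$.

Condition on the internal randomness of the algorithm, and answer each query by $\mu_0$. These answers are all admissible, except for a set of $v$ of probability at most $24nQ\epsilon$. The resulting output does not depend on $v$.

If both $rv$ and $rv'$ are at distance less than $r/2$ from this output, then $v^Tv'>1/2\ge D/s$. By (17), the set of such $v$ has probability at most $\epsilon$. This proves (i).

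*Part (ii).* As in Kunisky et al. (2022), we project $\mathbb E_v\prod_i\mathcal L_v(x_i,c_i,y_i)$ on the functions of Hermite degree $d$ in $X$. By the expansion in Lemma 4.6, the squared norm of this projection is $b_d\,\mathbb E\rho^d$, where $b_d$ is the coefficient of $t^d$ in $(1+\chi(t))^n$.

All coefficients are non-negative, so (16) gives $b_d\le e\,(s/(2D))^d$. By (17), for $d\ge1$,
$$\mathbb E(s\rho)^d\le\frac{s^2}p\sum_{j\ge1}\frac{j^d}{j!}\le e\,\frac{s^2}p\,d^d,$$
because the sum is $e$ times the $d$-th Bell number. Hence
$$\sum_{d=1}^Db_d\,\mathbb E\rho^d\le e^2\,\frac{s^2}p\sum_{d\ge1}2^{-d}\le\frac{8s^2}p .$$
The projection of degree zero is the constant $1$. The Cauchy–Schwarz inequality now gives (ii). ∎

### Proof of Theorem 3.6

Condition on $U$. With probability at least $1-1/p$ we have $1\le m\le2n\pi$. Write $X_U=wzv^T+Z$ with $Zv=0$. Then $z$ and $\varepsilon_U$ are standard normal vectors, and $z$, $\varepsilon_U$ and $Z$ are independent.

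Put $\gamma=1/(n\lambda)$ and $\xi_t=\varepsilon_U+(r-t)wz$. For $\beta=tv+u$ with $u\perp v$, the criterion (2) divided by $\lambda$ is the convex function $\gamma\|\xi_t-Zu\|_1+\|tv+u\|_1$. Define
$$V_\gamma(\xi,t)=\min_{u\perp v}\big\{\gamma\|\xi-Zu\|_1+\|tv+u\|_1\big\}.$$

*Step 1: regularity of $V_\gamma$.* The columns of $Z$ outside the support of $v$ form a standard Gaussian matrix $Z'$ with $p-s\ge19m$ columns. With probability at least $1-1/p$, its smallest singular value is at least $\frac12\sqrt{p-s}$. Fix such a $Z$.

Then $\|Z'^Tb\|_\infty\ge\|b\|_2/2$ for all $b$. By linear programming duality, every $d\in\mathbb R^m$ equals $Z'h$ for some $h$ with $\|h\|_1\le2\|d\|_2$. Consequently $V_\gamma$ is $2$-Lipschitz in $\xi$, and $V_\gamma=V_2$ for $\gamma\ge2$.

Clearly $V_\gamma$ is $\sqrt s$-Lipschitz in $t$. The point $u=0$ minimises $\|tv+u\|_1$ over $u\perp v$, so an optimal residual has $l_1$-norm at most $\|\xi\|_1$. Hence $V_\gamma$ is $\|\xi\|_1$-Lipschitz in $\gamma$.

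*Step 2: shrinking along $v$ costs little in fit.* For $|t-r|\le r/4$, put $t'=t-r/2$ and
$$W(t,\gamma)=V_\gamma(\xi_{t'},t')-V_\gamma(\xi_t,t').$$
Both $\xi_t$ and $\xi_{t'}$ are centred spherical normal vectors with coordinate variance in $[1,1+r^2w^2]$. By Step 1,
$$\mathbb E[W(t,\gamma)\mid Z]\le\sqrt m\,r^2w^2\le r\sqrt{2n\pi^5r^2}\le r\sqrt s/8 .$$

As a function of $(\varepsilon_U,z)$, the variable $W(t,\gamma)$ is $4\sqrt2$-Lipschitz. On the event $\|\varepsilon_U\|_2,\|z\|_2\le2\sqrt p$, it is $Cp$-Lipschitz in $(t,\gamma)$. Apply Gaussian concentration on a grid of mesh $1/p$ in $[3r/4,5r/4]\times[0,2]$, which has at most $Cp^3$ points. With probability at least $1-C/p$,
$$\sup_{t,\gamma}W(t,\gamma)\le r\sqrt s/8+C\sqrt L<r\sqrt s/4 . \tag{18}$$

*Step 3: shrinking along $v$ gains more in penalty.* Suppose that a solution $\beta=tv+u$ of (2) has $\|\beta-rv\|_2\le r/4$. It is interior to $\mathcal B$, so by convexity it minimises the criterion over $\mathbb R^p$.

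At most $s/4$ indices in the support of $v$ have $\beta_j<r/(2\sqrt s)$. Hence $\|t'v+u\|_1\le\|\beta\|_1-r\sqrt s/4$, and
$$V_\gamma(\xi_t,t')\le V_\gamma(\xi_t,t)-r\sqrt s/4\le V_\gamma(\xi_{t'},t')-r\sqrt s/4 .$$
The last inequality is the optimality of $\beta$. This contradicts (18). The bound on $\mathcal R$ follows from (10). ∎

## 5 Conclusion

Under the assumptions of Section 3, and up to logarithms, the results can be summarised as follows.

- With more than $s^2$ uncensored responses, no censoring condition is needed. The rate $s/n$ is attained in polynomial time.
- With between $s$ and $s^2$ uncensored responses, and $p\ge s^3$, the loss caused by censoring cannot be avoided with polynomially many statistical queries. Exhaustive search avoids it.
- The $l_1$-penalised Powell estimator can suffer this loss on both sides of the threshold, whatever the tuning parameter.

We have not optimised the powers of $\log p$. The oracle inequalities require Gaussian errors of known variance. For other errors we have proved only the stability bound of Corollary 3.2.
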